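# The Largest Shadows of a Random LP-Polyhedron

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study linear programs

$$\begin{array}{ll}\text{maximize} & v^Tx\\ \text{subject to} & a_1^Tx\le 1,\ldots,a_m^Tx\le 1,\end{array}\qquad x\in\mathbb R^n,\quad m\ge n\ge 2, \tag{1}$$

with feasible polyhedron $X$. In Borgwardt's Rotation-Symmetry-Model (RSM), the vectors $a_1,\ldots,a_m,v$ are independent samples from one rotation-invariant distribution on $\mathbb R^n\setminus\{0\}$. We speak of the *Gaussian case* if this distribution is standard normal. Almost surely the problem is *nondegenerate*:

$$\text{any } n \text{ of } a_1,\ldots,a_m,v \text{ are linearly independent, and any } n+1 \text{ of the } a_i \text{ are affinely independent.} \tag{2}$$

The orthogonal projection of $X$ onto a linear subspace $H$ is a **shadow** of $X$. Let $S(H)$ be its number of vertices. The shadow-vertex-algorithm starts at the optimum of an auxiliary objective $u^Tx$ and follows the boundary of the shadow on $Span(u,v)$. Borgwardt [2], [3] proved

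$$E_{m,n}\big(S(Span(u,v))\big)\le \text{Const.}\; m^{\frac1{n-1}}\,n^2\quad\text{for } u \text{ independent of the data.} \tag{3}$$

For the number $s_t$ of pivot steps in his complete method, the Dimension-By-Dimension-Algorithm of [1], he obtained in [2]

$$E_{m,n}(s_t)\le \text{Const.}\; m^{\frac1{n-1}}\,n^3\quad\text{for a coordinate system fixed in advance.} \tag{4}$$

An algorithm, however, sees the data before it chooses a plane. Indeed, [2] describes $u$ as any objective that is maximized at the vertex delivered by Phase I, and such a vector usually depends on $X$. Can (3) and (4) be strengthened so that they hold for every choice? We ask this for shadows of any dimension, as they occur in multiparametric programming, and put

$$S_r^*:=\max\{S(H)\mid \dim H=r\},\qquad 2\le r\le n. \tag{5}$$

For specially constructed polytopes with $m=2n$, the number $S_2^*$ equals $2^n$ (Goldfarb [4], see also [5]). There are even examples in which every $u$ gives an exponentially long path [6]. The polynomial bounds of smoothed analysis [7], [8], [9] require, like (3), a plane that is independent of the random perturbation. For random polytopes, the maximum over all viewpoints has been determined for convex hulls in $\mathbb R^3$ [10]. In [11], concentration of the shadow size is proved for $m\ge 2^{\Omega(n^3)}$, which permits a union bound over a net of planes. For $m$ proportional to $n$, we know of no published superpolynomial lower bound or subexponential upper bound on $S_2^*$.

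Our first result is that, with probability at least $1-m^{-n}$,

$$\ln S_r^*\le \text{Const.}\,\big((nr)^{1/3}+r\big)\,\frac{\ln^2 m}{\ln(2+n/r^2)}\quad\text{for all } (m,n,r) \text{ and all RSM-distributions.} \tag{6}$$

This remains true when the right-hand sides in (1) are also chosen after inspection of the data.

Our second result shows that only the logarithmic factors in (6) can be improved. Fix $\alpha\ge3$. In the Gaussian case with $3n\le m\le\alpha n$, and with probability tending to 1 for $n\to\infty$,

$$\ln S_r^*\ge c\,\frac{(nr)^{1/3}+r}{\sqrt{\ln n}}\quad\text{for any prescribed } r\in\{2,\ldots,n\}. \tag{7}$$

Here $c,C>0$ denote constants depending only on $\alpha$. For planes we obtain, under the same assumptions,

$$\exp\big(c\,n^{1/3}\big)\le S_2^*\le \exp\big(C\,n^{1/3}\ln n\big). \tag{8}$$

The lower bound in (8) is realized by a path of the shadow-vertex-algorithm for the given $v$. So no polynomial bound like (3) holds uniformly in $u$, although no plane reproduces the exponential worst case. Our proof shows that a bad $u$ exists. It gives no efficient way of finding one.

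The complete method behaves differently. For every nondegenerate problem (1) with an optimal solution and $n\ge5$,

$$s_t\ge 2^{n/2-3}\quad\text{in a suitable orthonormal coordinate system.} \tag{9}$$

Sections 2 to 4 prove (6). Sections 5 and 6 prove the lower bounds in (7) and (8), and Section 7 proves (9).

## 2 Analysis of Multipliers and Slacks

In Sections 2 to 4 we admit arbitrary right-hand sides, so the lengths of the $a_i$ are irrelevant. Their directions are independent and uniform. After giving them independent $\chi_n$-distributed lengths, we may assume that

$$X=\{x\mid Ax\le b\},\qquad A\in\mathbb R^{m\times n}\text{ standard Gaussian},\qquad b\in\mathbb R^m\text{ arbitrary}.$$

We write $A_P$ for the submatrix with row set $P$.

Let $\dim H=r$. For each vertex $p$ of the shadow, choose $w_p\in H$ whose maximum on the shadow is attained only at $p$. Then choose an optimal basis $B_p\subset\{1,\ldots,m\}$ for the objective $w_p$ on $X$. It yields a vertex $x_p$, a multiplier vector $y^p$ and a slack vector $z^p=b-Ax_p$ with

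$$y^p,z^p\ge0,\qquad A^Ty^p=w_p,\qquad y^p_j=0\ \ (j\notin B_p),\qquad z^p_j=0\ \ (j\in B_p). \tag{10}$$

Consequently $(y^p)^Tz^q=w_p^T(x_p-x_q)$. This is the factorization of a slack matrix familiar from Yannakakis [12]. We need only the following facts about it:

$$\text{the matrix } \big((y^p)^Tz^q\big)_{p,q} \text{ has rank at most } r+1, \text{ zero diagonal, and positive entries elsewhere.} \tag{11}$$

They survive multiplication of each $y^p$ and each $z^q$ by its own positive factor. They also imply that the bases $B_p$ are distinct.

For a nonempty family $\mathcal T$ of vertices of the shadow, put

$$P^-=\bigcap_{p\in\mathcal T}B_p,\qquad P^+=\bigcup_{p\in\mathcal T}B_p,\qquad f=n-|P^-|,\qquad g=|P^+|-n. \tag{12}$$

A basis is determined by the $f$ indices added to $P^-$, and also by the $g$ indices removed from $P^+$. Hence

$$|\mathcal T|\le m^{\min(f,g)}. \tag{13}$$

Our plan is to split $\mathcal T$ repeatedly until $f$ or $g$ is small. We use the parameters

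$$k=\max\{2,\lceil (n/r^2)^{1/3}\rceil\},\qquad D=8rk,\qquad M=m^{30k}. \tag{14}$$

Note that $k\le m$ and $kD^2\ge64n$. If $D\ge n$, the trivial bound $S(H)\le m^D$ will suffice. So we assume $32\le D<n$.

The *level* of an integer $f\ge0$ is the least $i\ge0$ with $f\le Dk^i$. If the level $i$ is positive, put $h(f)=Dk^{i-1}$. Then

$$D\le h(f)<f\le k\,h(f). \tag{15}$$

A finite set of vectors is called **thin** if all its members are within Euclidean distance $M$ of one linear subspace of dimension at most $D$.

**Lemma 1:** *A thin set of vectors in $\mathbb R^N$, $N\le m$, can be split into at most $(m+1)^D$ classes with the following property. A coordinate that vanishes for one member of a class is at most $2M$ for all members of that class.*

*Proof.* Let $\tilde z$ be the projection of $z$ onto the subspace, and classify $z$ by the set $\{j\mid \tilde z_j\le M\}$. These sets are determined by the regions of the arrangement of hyperplanes $\tilde z_j=M+\delta$, for a sufficiently small $\delta>0$. There are at most $\sum_{i\le D}\binom mi\le(m+1)^D$ regions. If $z_j=0$, then $\tilde z_j\le M$. Any $z'$ in the same class has $\tilde z'_j\le M$, and hence $z'_j\le2M$. ∎

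## 3 Two Sources of Thin Sets

We use the standard estimate $P(\|G\|>m^2)\le e^{-m^4/4}$ for a standard Gaussian matrix $G$ with at most $m$ rows and columns, $m\ge 33$. We also need an elementary estimate for the singular values $\sigma_1\ge\sigma_2\ge\cdots$. Sharper bounds for square matrices are due to Szarek [13].

**Lemma 2:** *For a standard Gaussian $p\times q$ matrix $G$ and $0\le\rho<\min(p,q)$,*

$$P(\sigma_{\rho+1}(G)\le\varepsilon)\le (q^{3/2}\varepsilon)^{(p-\rho)(q-\rho)}. \tag{16}$$

*Proof.* In this event, $\|Gz\|\le\varepsilon\|z\|$ on a subspace of dimension $q-\rho$. In a basis matrix of that subspace, choose a set $I$ of $q-\rho$ rows with maximal absolute determinant. By Cramer's rule, the subspace has a basis matrix with entries in $[-1,1]$ whose rows in $I$ form the identity. So each column of $G$ with index in $I$ is within $\varepsilon\sqrt q$ of the span of the $\rho$ columns outside $I$.

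Fix $I$ and condition on those $\rho$ columns. Then these $q-\rho$ events are independent, each of probability at most $(\varepsilon\sqrt q)^{p-\rho}$. There are at most $q^{q-\rho}$ sets $I$. ∎

Let $D<f\le N\le m$. We call an $N\times f$ matrix $G$ of rank $f$ **good** if, for every subspace $H'\subset\mathbb R^f$ of dimension at most $r$, every finite set of vectors $z$ satisfying

$$G^Tz\in H',\qquad |\{j\mid |z_j|>1\}|\le f-h(f) \tag{17}$$

is thin. This property depends only on the column space of $G$.

The next lemma is a real-valued relative of the Zyablov–Pinsker argument [14] on list decoding of random linear codes. It uses Warren's theorem [15] in the form given in [16]: $L$ real polynomials of degree at most $d$ in $\nu\le L$ variables realize at most $(8edL/\nu)^\nu$ sign patterns in $\{-,0,+\}^L$.

**Lemma 3:** *A standard Gaussian $N\times f$ matrix is good with probability at least $1-m^{-8(n+f)}$.*

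*Proof.* Write $h=h(f)$. Suppose that $\|G\|\le m^2$ and that some finite set satisfying (17) is not thin. Choose $D$ members that span a parallelepiped of maximal volume, and collect them as the columns of $Z$. By maximality, each column is at least as far from the span of the other $D-1$ columns as any member of the set. This distance therefore exceeds $M$, which gives $\|Z\lambda\|\ge M\|\lambda\|_\infty$ for all $\lambda$.

Let $Z'$ arise from $Z$ by replacing all entries of modulus at most 1 by zero. Then $\|Z-Z'\|\le m$, and so $\|Z'\lambda\|\ge (M/m)\|\lambda\|$. Let $V$ be the column space of $Z'$ and $\Pi_V$ the orthogonal projector onto it. For a unit vector $Z'\lambda\in V$, the point $G^TZ'\lambda$ is within $m^4/M$ of $G^TZ\lambda\in H'$. Thus

$$\sigma_{r+1}(G^T\Pi_V)\le m^4/M. \tag{18}$$

The subspace $H'$ no longer appears in this condition.

We now construct a deterministic net for the possible spaces $V$. Put $\nu=D(f-h)\ge D$. There are at most $m^\nu$ ways of prescribing $f-h$ positions in each column that contain its support. For each of them, $Z'$ has $\nu$ free entries. The entries of $\Pi_V=Z'(Z'^TZ')^{-1}Z'^T$ are quotients of polynomials of degree at most $2D$ in these variables, with positive denominator.

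Compare every entry of $\Pi_V$ with every multiple of $1/M$ in $[-1,1]$. This involves at most $3m^2M$ polynomials, so there are at most $(48e\,m^2M)^\nu\le(m^4M)^\nu$ outcomes. Two projectors with the same outcome differ by at most $m/M$ in norm. We select one space per outcome and obtain altogether at most $(m^5M)^\nu$ spaces.

By (18), some selected space $V'$ satisfies $\sigma_{r+1}(G^T\Pi_{V'})\le2m^4/M$. For fixed $V'$, the restriction of $G^T$ to $V'$ is a standard Gaussian $f\times D$ matrix. By Lemma 2, the total probability is at most

$$(m^5M)^{D(f-h)}\,(m^6/M)^{(f-r)(D-r)}\le m^{11fD}\,M^{-Dh+rf+rD}. \tag{19}$$

From (14) and (15) we get $rf\le Dh/8$ and $rD\le Dh/16$. Hence (19) is at most $m^{11kDh-15kDh}=m^{-4kDh}$. Since $kDh\ge64n$ and $kDh\ge32f$, this is at most $m^{-64(n+f)}$. Adding the probability of $\|G\|>m^2$ proves the lemma. ∎

We apply Lemma 3 to two kinds of matrices derived from $A$.

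- For $|P|=n-f$ with $f>D$, project the rows outside $P$ onto the $f$-dimensional orthogonal complement of the rows in $P$. Given $A_P$, and in an orthonormal basis of this complement, they form a standard Gaussian matrix $G_P$.
- For $|P|=n+g$ with $g>D$, let the $g$ columns of $G_P$ span $\ker A_P^T$. This column space is uniformly distributed, like that of a Gaussian matrix.

A union bound shows that

$$\text{all these matrices } G_P \text{ are good, with probability at least } 1-2m\cdot m^{-7n}. \tag{20}$$

The second source of thin sets concerns vectors whose small entries are in common positions.

**Lemma 4:** *With probability at least $1-m^{-7n}$, the following holds for all $P$ with $|P|=n$, all $b$, and all $H$ of dimension $r$. Every finite subset of either of the sets*

$$\{z\in\mathbb Rb+A\mathbb R^n\mid |z_j|\le1\text{ for }j\in P\},\qquad \{y\mid A^Ty\in H,\ |y_j|\le 1\text{ for }j\notin P\} \tag{21}$$

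*is thin.*

*Proof.* Call a singular value small if it is below $m^4/M$. By Lemma 2, the probability that some $A_P$ has at least $D/2$ small singular values is at most $m^n(m^6/M)^{D^2/4}\le m^{-400n}$. We exclude this event and the event $\|A\|>m^2$.

For the first set, subtract an element of $A\mathbb R^n$ from $b$ so that $b_P=0$. If $z=\lambda b+Ax$ belongs to the set, then $\|A_Px\|\le\sqrt n$. So $x$ is within $\sqrt n\,M/m^4$ of the span $R$ of the right singular vectors with small singular values. Hence $z$ is within $M$ of $\mathbb Rb+AR$.

For the second set, we have $y_P=(A_P^T)^{-1}(w+w')$ with $w\in H$ and $\|w'\|\le m^{5/2}$. So $y_P$ is within $M/m^{3/2}$ of the sum of $(A_P^T)^{-1}H$ and the span of the left singular vectors with small singular values. This sum has dimension at most $r+D/2\le D$. The remaining part of $y$ has norm at most $\sqrt m$. ∎

## 4 Counting the Vertices of All Shadows

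Assume the events of (20) and Lemma 4. From here on the argument is deterministic, and it applies to all $b$ and $H$ at once. Take a family $\mathcal T$ whose numbers $f$ and $g$ from (12) both exceed $D$.

**Normalization.** Scale each $y^p$ so that the $h(f)$-th smallest of its $f$ entries in $B_p\setminus P^-$ equals 1. Scale each $z^p$ so that the $h(g)$-th smallest of its $g$ entries in $P^+\setminus B_p$ equals 1. If the entry in question is zero, call the vector *exceptional*, and scale it instead so that all its nonzero entries exceed $2M$.

**First splitting.** Restricted to the indices outside $P^-$, the vectors $y^p$ satisfy (17) for $G_{P^-}$, where $H'$ is the projection of $H$. Restricted to $P^+$, the vectors $z^p$ satisfy (17) for $G_{P^+}$, where $H'$ is spanned by $G_{P^+}^Tb_{P^+}$. So both sets are thin. We apply Lemma 1 to both and obtain at most $(m+1)^{2D}$ classes.

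Let $p\ne q$ be in one class. Only indices $j\in B_p\setminus B_q$ contribute to $(y^p)^Tz^q$. They lie in $P^+\setminus P^-$ and have $y^q_j=z^p_j=0$. Therefore $y^p_j\le2M$ and $z^q_j\le2M$, which yields

$$0\le (y^p)^Tz^q\le4nM^2\quad\text{within each class.} \tag{22}$$

By (11), at least one index contributes a positive amount. Hence a class with two or more members contains no exceptional vector. Only such classes are split further.

**Second splitting.** Restrict the matrix (11) to one class. Its columns lie in a space of dimension at most $r+1$, and by (22) their maximum norm is at most $4nM^2$. The usual volume argument partitions them into at most

$$(1+144nM^4)^{r+1}\le M^{10r}$$

parts of diameter at most $1/(9M^2)$ in that norm. Compare the columns $p$ and $q$ in row $p$. Since the diagonal vanishes,

$$(y^p)^Tz^q\le\frac1{9M^2}\quad\text{within each part.} \tag{23}$$

**Third splitting.** Fix one part, and let $P$ be the set of all $j$ such that $z^q_j\le1/(3M)$ for every member $q$. All terms of the inner product in (23) are nonnegative. So $y^p_j\le1/(3M)$ for every $j\notin P$ and every member $p$.

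Suppose that $|P|\ge n$. Apply Lemma 4 to an $n$-element subset of $P$. It shows that the vectors $3Mz^p$ form a thin set, and Lemma 1 splits the part into at most $(m+1)^D$ subfamilies. Let $\mathcal T'$ be one of them, with numbers $f',g'$ as in (12), and let $p\in\mathcal T'$. Each of the $g'$ indices $j\in\bigcup_{q\in\mathcal T'}B_q\setminus B_p$ has $z^q_j=0$ for some $q\in\mathcal T'$, and hence $z^p_j\le2/3$. But by the normalization, fewer than $h(g)$ indices in $P^+\setminus B_p$ have $z^p_j<1$. Thus $g'<h(g)$.

Suppose that $|P|<n$. Apply Lemma 4 to an $n$-element superset of $P$. Now the vectors $3My^p$ form a thin set, and we split by Lemma 1 again. Each of the $f'$ indices $j\in B_p\setminus\bigcap_{q\in\mathcal T'}B_q$ has $y^p_j\le2/3$. Thus $f'<h(f)$.

Altogether, $\mathcal T$ has been divided into at most

$$(m+1)^{3D}M^{10r}\le m^{42D}$$

subfamilies. In each of them the level of $f$ or the level of $g$ has dropped, and neither has risen. This includes the one-element classes, where $f'=g'=0$.

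We start with the family of all vertices of the shadow. Both levels are at most $2\ln m/\ln k$. After at most $4\ln m/\ln k$ rounds, every subfamily has $\min(f,g)\le D$, and by (13) it has at most $m^D$ members. Consequently

$$\ln S(H)\le169\,D\,\frac{\ln^2m}{\ln k}. \tag{24}$$

This also holds in the case $D\ge n$ that we set aside. Finally, $D\le8(nr)^{1/3}+16r$ and $k^4\ge2+n/r^2$. Summed over all $r$, the excluded events have probability at most $n(2m+1)m^{-7n}\le m^{-n}$. We have proved

**Theorem 1:**
*For every RSM-distribution and all $m\ge n\ge2$, the following holds with probability at least $1-m^{-n}$. For every $b\in\mathbb R^m$ and every $r\in\{2,\ldots,n\}$, each $r$-dimensional shadow of $\{x\mid a_i^Tx\le b_i,\ i=1,\ldots,m\}$ has at most*

$$\exp\Big(\text{Const.}\,\big((nr)^{1/3}+r\big)\,\frac{\ln^2m}{\ln(2+n/r^2)}\Big) \tag{25}$$

*vertices, with an absolute constant.*

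Since $S_r^*\le m^n$ always, a bound of the form (25) also holds for $E_{m,n}(S_r^*)$.

## 5 A Polytope Whose Large Shadow Is Stable

For the lower bound, we shall find an approximate copy of a prescribed polytope among the faces of $X$. Our polytope is the sawtooth relaxation of a parabola [17], [18], a relative of the folding construction of Ben-Tal and Nemirovski [19]. The idea of using such a construction because its shadow survives perturbations is due to Huiberts, Lee and Zhang [8].

For $\ell\ge1$ let

$$Q=\{(\xi_0,\ldots,\xi_\ell)\mid \xi_i\pm2\xi_{i-1}\le1\ \ (i=1,\ldots,\ell),\ \ -\xi_\ell\le1\}. \tag{26}$$

Descending induction shows that $Q\subset[-1,1]^{\ell+1}$. On $Q$ we have $4\xi_{i-1}^2\le(1-\xi_i)^2=1-2\xi_i+\xi_i^2$. Repeated substitution gives

$$\xi_0^2\le\varphi(\xi):=4^{-\ell}+\sum_{i=1}^{\ell}4^{-i}(1-2\xi_i). \tag{27}$$

Let $\Theta=2^{1-\ell}\mathbb Z\cap[-1,1]$, a set of $2^\ell+1$ points. For $\xi_0\in\Theta$, the recursion $\xi_i=1-2|\xi_{i-1}|$ ends with $\xi_\ell=\pm1$. It therefore produces a point of $Q$ with equality in (27).

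The product $Q^t$ of $t$ copies has dimension $d=t(\ell+1)$. We write its points as $\xi=(\xi^{(1)},\ldots,\xi^{(t)})$. It is described by at most $2d$ inequalities $\gamma^T\xi\le1$, each with $\|\gamma\|\le\sqrt5$.

**Lemma 5:** *Let $\tilde Q$ arise by changing every coefficient and right-hand side of these inequalities by at most $\varepsilon\le4^{-\ell}/(24t(d+1))$. Then $\tilde Q\subset[-2,2]^d$.*

*Suppose that an injective affine map carries $\tilde Q$ onto a face $F$ of a pointed polyhedron $X$, and that $v_i^Tx-\xi_0^{(i)}$ is constant on $F$ for $i=1,\ldots,t$. Then there is a vector $u$ with the following property. For each $\theta\in\Theta^t$, the objective $u+2\sum_i\theta_iv_i$ attains its maximum on $X$, and all maximizers lie in $F$ and satisfy*

$$|\xi_0^{(i)}-\theta_i|<2^{-\ell}\quad\text{for all } i. \tag{28}$$

*For $\varepsilon=0$ they satisfy $\xi_0^{(i)}=\theta_i$. The space $Span(u,v_1,\ldots,v_t)$ has dimension $t+1$, and the shadow of $X$ on it has at least $(2^\ell+1)^t$ vertices.*

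*Proof.* Put $\kappa=(d+1)\varepsilon$. Since $Q^t\subset[-1,1]^d$, we have $(1-\kappa)Q^t\subset\tilde Q$. For $\xi\in\tilde Q$, the number $\mu=\max_\gamma\gamma^T\xi$ is at least $\|\xi\|_\infty$, so it satisfies $\mu\le1+\varepsilon+d\varepsilon\mu$. Hence $\tilde Q\subset(1+2\kappa)Q^t$. In the maximum norm, the two polytopes thus have Hausdorff distance at most $2\kappa$.

Consider the affine function

$$\psi_\theta(\xi)=\sum_i\big(2\theta_i\xi_0^{(i)}-\varphi(\xi^{(i)})-\theta_i^2\big).$$

It is $3t$-Lipschitz in that norm. On $Q^t$ it is at most $-\sum_i(\xi_0^{(i)}-\theta_i)^2$, and it attains the value 0. A maximizer on $\tilde Q$ is therefore within $2\kappa$ of a point of $Q^t$ with $\psi_\theta\ge-12t\kappa$. This gives

$$|\xi_0^{(i)}-\theta_i|\le\sqrt{12t\kappa}+2\kappa<2^{-\ell}.$$

Choose $u_0$ such that $u_0^Tx+\sum_i\varphi(\xi^{(i)})$ is constant on $F$, and choose $w$ whose maximizers on $X$ form exactly $F$. Put $u=u_0+\lambda w$. Since $F$ is bounded, $w$ is negative on every extreme ray of $X$. There are only finitely many vertices, extreme rays and values of $\theta$. So for large $\lambda$ all the objectives are maximized only within $F$, where they agree with $\psi_\theta$ up to a constant.

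The vectors $u,v_1,\ldots,v_t$ are already independent as linear functions on the directions of $F$. By (28), different $\theta$ expose disjoint bounded faces of the shadow. Each of these faces contains a vertex. ∎

## 6 Finding This Polytope Among the Faces

Throughout this section we are in the Gaussian case, $n$ is large, and constants depend only on $\alpha$.

The plan is as follows. Prescribing about $d^2$ coefficients with precision $4^{-\ell}$ has probability roughly $\exp(-Cd^2\ell)$. If $X$ offers $e^{cn}$ sufficiently independent trials, we can afford $d^2\ell\approx n$. With $d\approx r\ell$ this means $r\ell\approx(nr)^{1/3}$. Lemma 6 supplies the trials, and Lemma 7 supplies the independence.

**Lemma 6:** *Let $2.5n\le m\le2\alpha n$. There are constants $c_0,C>0$ such that, with probability tending to 1:*

*1) $\|A\|\le C\sqrt n$, and $\|x\|\le20$ for all $x\in X$.*

*2) For at least three quarters of all unit vectors $w$, the maximum of $w^Tx$ on $X$ is at least $c_0$ and is attained at a vertex whose nonzero slacks are all at least $n^{-2}$.*

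*Proof.* The bound on $\|A\|$ is standard. Let $x$ range over the unit sphere of $\mathbb R^n$, and $y$ over the nonnegative unit vectors of $\mathbb R^m$. Gordon's comparison inequality [20] states that

$$E\min_x\max_y\,y^TAx\ \ge\ E\min_x\max_y\,(y^T\eta+x^T\eta')$$

for independent standard Gaussian vectors $\eta,\eta'$. The right side is at least $(1-o(1))\sqrt{m/2}-\sqrt n$. The min-max on the left is a 1-Lipschitz function of $A$. By Gaussian concentration, with probability tending to 1, the positive part of $Ax$ has norm at least $\sqrt m\,\|x\|/20$ for all $x\in\mathbb R^n$. On $X$ this norm is at most $\sqrt m$, which proves 1).

By duality, $w=A^Ty$ with $y\ge0$ and $\|y\|_1=\max_Xw^Tx$. Let $I$ index the $\lceil\delta n\rceil$ largest entries of $y$, where $0<\delta<1/5$. The other entries have Euclidean norm at most $\|y\|_1/\sqrt{\delta n}$, so

$$dist\big(w,Span(a_i\mid i\in I)\big)\le C\|y\|_1/\sqrt\delta .$$

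For fixed $I$, this distance is below $1/2$ only for a fraction $e^{-cn}$ of the unit vectors, where $c$ does not depend on $\delta$. For small $\delta$ there are at most $e^{cn/2}$ sets $I$. Hence $\|y\|_1\ge c_0$ for all but a fraction $o(1)$ of the vectors $w$.

Now fix $w$. If restriction $j$ has positive slack at the optimum, then this optimum also solves the problem without restriction $j$, and that solution is independent of $a_j$. Under 1), every vertex has norm at least $\sqrt n/\|A\|\ge1/C$. So the probability that 1) holds and that this slack lies in $(0,n^{-2})$ is at most $Cn^{-2}$. Summation over $j$, averaging over $w$ and Markov's inequality complete the proof of 2). ∎

On the unit sphere of $\mathbb R^r$, a cap $\{w\mid w^Tx\ge c_0\}$ with $\|x\|\le20$ has measure at most $\exp(-c_0^2r/800)$. This has two consequences.

First, in the situation of Lemma 6,

$$X\text{ has at least } e^{cn}\text{ vertices whose nonzero slacks are all at least } n^{-2}. \tag{29}$$

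Second, by Markov's inequality, in at least half of all $r$-dimensional subspaces $H$ at least half of the unit vectors satisfy 2). For these subspaces $S(H)\ge\max\{3,\frac12\exp(c_0^2r/800)\}$. Thus

$$S(H)\ge e^{cr}\quad\text{for at least half of all } r\text{-dimensional subspaces } H. \tag{30}$$

For subspaces $L,L'$, let $[L,L']$ be the volume of the parallelepiped spanned by an orthonormal basis of $L$ together with one of $L'$. This number cannot decrease when $L$ and $L'$ are replaced by subspaces of themselves. For an index set $I$, put

$$L(I)=\{x\in\mathbb R^n\mid a_j^Tx\text{ has the same value for all }j\in I\}.$$

**Lemma 7:** *Let $m\le\alpha n$ and $d+2\le\sqrt n$. For every $\beta>0$ there is $\vartheta\in(0,1)$, depending only on $\alpha$ and $\beta$, such that with probability tending to 1*

$$[L(B),L(B')]\ge\vartheta\quad\text{whenever } |B|=|B'|=n-d\text{ and }|B\setminus B'|\ge\beta n. \tag{31}$$

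*Proof.* For nonempty $I$, the space $L(I)$ is the orthogonal complement of $|I|-1$ independent standard Gaussian vectors. These are obtained by combining the rows in $I$ with an orthonormal system of coefficient vectors of sum zero.

Let $q=|B\setminus B'|$, and condition on the rows in $B\cap B'$. Then

$$L=L(B\cap B')\cap L(B\setminus B')\quad\text{and}\quad L'=L(B\cap B')\cap L(B'\setminus B)$$

are independent uniform subspaces of codimension $q-1$ in $L(B\cap B')$. They contain $L(B)$ and $L(B')$ respectively, and their common dimension $d'$ is at most $d+2$.

Represent $L'$ as the span of $d'$ independent standard Gaussian vectors in $L(B\cap B')$. The volume spanned by these vectors is independent of $L'$. Projection onto the orthogonal complement of $L$ multiplies it by $[L,L']$. Both volumes are products of independent $\chi$-variables. With $\lambda=q/2$ we obtain

$$E\,[L,L']^{-\lambda}=\prod_{i=1}^{d'}\frac{E\chi_{q-i}^{-\lambda}}{E\chi_{q-i+d'}^{-\lambda}}\le3^{d'^2}\le3^n .$$

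Here we used that $E\chi_\nu^{-\lambda}$ decreases in $\nu$, and that $E\chi_\nu^{-\lambda}/E\chi_{\nu+2}^{-\lambda}=\nu/(\nu-\lambda)\le3$ for $\nu\ge3q/4$. So (31) fails with probability at most $4^m3^n\vartheta^{\beta n/2}$, which tends to 0 for small $\vartheta$. ∎

Now let $3n\le m\le\alpha n$ and $2\le r\le\sqrt n/\ln^{3/2}n$, and condition on $v$. With a constant $c_1\le1$ to be chosen below, put

$$t=r-1,\quad \ell=\lfloor c_1(n/r^2)^{1/3}\rfloor,\quad d=t(\ell+1),\quad \varepsilon=4^{-\ell}n^{-2},\quad\rho=n^{-4}.$$

Since $(n/r^2)^{1/3}\ge\ln n$, we have $\ell\ge1$ and

$$d\le2\sqrt{n/\ln n},\qquad d^2(\ell+\ln n)\le8c_1^2\,n. \tag{32}$$

In particular, $\varepsilon$ is small enough for Lemma 5.

**The candidates.** Put $J=\lceil\ln^2n\rceil$, and keep $2dJ=o(n)$ of the rows in reserve. Apply (29) to the other rows, restricted to the first $n-d$ variables. This gives $e^{cn}$ index sets $B$ of size $n-d$, with points $x_B\in\mathbb R^{n-d}\times\{0\}$. They satisfy $\|x_B\|\le20$ and $a_j^Tx_B=1$ for $j\in B$. All other non-reserve rows have slack at least $n^{-2}$ at $x_B$.

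For a given $B$, at most $\big(\sum_{i\le\beta n}\binom mi\big)^2$ sets $B'$ satisfy $|B\setminus B'|<\beta n$. For small $\beta$, greedy selection therefore leaves at least $e^{c_2n}$ *candidates* $B$, any two of which satisfy (31). The constants $\beta,\vartheta,c_2$ do not depend on $c_1$.

For each candidate, let the columns of $U_B$ form an orthonormal basis of the $d$-dimensional space $\ker A_B$. Choose it so that $U_B^Tv$ is a positive multiple of the unit vector belonging to $\xi_0^{(1)}$. We parametrize the flat on which the restrictions in $B$ are active by

$$x=x_B+\rho\,U_B\xi. \tag{33}$$

Let $\gamma^T\xi\le1$ be an inequality of $Q^t$. We say that a reserve row $a$ *matches* $\gamma$ at $B$ if

$$\|U_B^Ta-\gamma\|_\infty\le\varepsilon\quad\text{and}\quad\Big|\frac{1-a^Tx_B}{\rho}-1\Big|\le\varepsilon. \tag{34}$$

In the coordinates (33), the restriction $a^Tx\le1$ is then an $\varepsilon$-perturbation of $\gamma^T\xi\le1$. We say that $a$ *misses* $B$ if $a^Tx_B\le0$.

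**The chance of matching.** Condition (34) says that the projection of $a$ onto $L(B)=\ker A_B+\mathbb Rx_B$ lies in a certain parallelepiped $K_B$. The distance of $x_B$ from $\ker A_B$ is at most 20 and at least $\sqrt{n-d}/\|A_B\|$. With probability tending to 1, the latter exceeds a positive constant for all $B$. Hence $K_B$ lies in a ball of constant radius $R$ around the origin, and it has volume at least $(2\varepsilon)^{d+1}\rho/20$. The matching probability $p_B$ thus satisfies

$$p_B\ge e^{-R^2/2}(2\pi)^{-(d+1)/2}\,\mathrm{vol}(K_B)\ge p:=\exp\big(-Cd(\ell+\ln n)\big). \tag{35}$$

For two different candidates, the joint density of the two projections of $a$ is at most $(2\pi)^{-(d+1)}/[L(B),L(B')]$. So both are matched with probability at most $\Gamma p_Bp_{B'}$, where $\Gamma=e^{R^2}/\vartheta$.

Let $\mathcal F$ be a family of at least $1/p$ candidates that is independent of $a$. The number $Z$ of its matched members has $EZ\ge p|\mathcal F|\ge1$ and $EZ^2\le2\Gamma(EZ)^2$. The Paley–Zygmund inequality gives

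$$P\big(a\text{ matches }\gamma\text{ at no fewer than }p|\mathcal F|/2\text{ members}\big)\ge\frac1{8\Gamma}. \tag{36}$$

**The chance of missing.** By (31), the variables $a^Tx_B$ have pairwise correlations at most $\kappa=\sqrt{1-\vartheta^2}<1$. Slepian's inequality [21] says that raising the correlations of a centered Gaussian vector cannot lower the probability that all its entries are positive. We compare with the variables $\sqrt\kappa\,W_0+\sqrt{1-\kappa}\,W_i$, where the $W_i$ are independent standard normal. For $N=\lceil\exp(\ln^2n)\rceil$ given candidates, the probability that none is missed is then at most

$$P\big(W_0>2\sqrt{\ln n}\big)+P\big(W_1>-2\sqrt{\ln n/(1-\kappa)}\big)^N\le n^{-2}+(1-n^{-C})^N\le2n^{-2}.$$

If $|\mathcal F|\ge N$, we form $\lfloor|\mathcal F|/N\rfloor$ disjoint groups of size $N$. Markov's inequality, applied to the number of groups without a missed member, gives

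$$P\big(a\text{ misses fewer than }|\mathcal F|/(4N)\text{ members}\big)\le4n^{-2}. \tag{37}$$

**Exposing the reserve.** We start with the family of all candidates and the first inequality $\gamma$ of $Q^t$, and expose the reserve rows one at a time. If the event in (36) occurs, we keep the matched candidates and pass to the next inequality. Otherwise we keep the missed candidates. After the last inequality has been served, we always keep the missed candidates.

As long as the event in (37) has not occurred, the current family has at least

$$e^{c_2n}\,(p/2)^{2d}\,(4N)^{-2dJ}\ \ge\ e^{c_2n/2}\ \ge\ \max\{N,1/p\}$$

members. These inequalities follow from (32) and (35) when $c_1$ is small enough. So (36) and (37) apply to each new row, conditionally on the past. The probability that the event in (37) ever occurs, or that some inequality is still unserved after $J$ trials, is at most

$$8dJ\,n^{-2}+2d\Big(1-\frac1{8\Gamma}\Big)^J\longrightarrow0 .$$

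With probability tending to 1, we are left with a candidate $B$ at which every inequality of $Q^t$ is matched by one reserve row, and which all other reserve rows miss. The matching rows define a polytope $\tilde Q\subset[-2,2]^d$ as in Lemma 5.

We may also assume that $\|a_j\|\le n$ for all $j$. Then no slack changes by more than $2n\rho\sqrt d<n^{-2}$ between $\xi=0$ and a point of $[-2,2]^d$. So the remaining restrictions do not cut $\tilde Q$, and (33) maps $\tilde Q$ onto a face of $X$. Lemma 5 applies, with $v_1$ a positive multiple of $v$ and with $v_2,\ldots,v_t$ multiples of columns of $U_B$. It yields a subspace $H\ni v$ of dimension $r$ with

$$S(H)\ge2^{\ell(r-1)}\ge\exp\big(c(nr)^{1/3}\big).$$

For $r=2$, take $u'=u-2v_1$ as auxiliary objective. The $2^\ell+1$ objectives of Lemma 5 have the form $u'+\tau v$ with $\tau\ge0$, and their sets of maximizers are disjoint. The shadow-vertex path from the $u'$-optimum meets each of these sets. Since $X$ is a polytope, a sufficiently small change of $u'$ can only shrink them. Together with (30), this gives

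**Theorem 2:**
*For each $\alpha\ge3$ there is $c>0$ with the following property. In the Gaussian case with $3n\le m\le\alpha n$, each of the following statements holds with probability tending to 1 for $n\to\infty$, uniformly in $m$ and $r$.*

*1) If $2\le r\le\sqrt n/\ln^{3/2}n$, some $r$-dimensional subspace $H$ containing $v$ has $S(H)\ge\exp(c(nr)^{1/3})$.*

*2) If $2\le r\le n$, at least half of all $r$-dimensional subspaces $H$ have $S(H)\ge e^{cr}$.*

*3) For a nonempty open set of auxiliary objectives, the shadow-vertex-algorithm makes at least $\exp(cn^{1/3})$ pivot steps.*

For a polytope, $S_r^*$ is nondecreasing in $r$. So 1) also gives $\ln S_r^*\ge c\sqrt{n/\ln n}$ for all larger $r$, and together with 2) this proves (7). The case $r=2$ of Theorems 1 and 2 is (8).

In the setting of Theorem 2, the two terms $(nr)^{1/3}$ and $r$ exchange their roles at $r=\sqrt n$. Beyond this point, searching for a bad subspace increases $\ln S(H)$ by at most a factor $C\ln^2n$ over its median value.

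## 7 The Number of Steps in the Complete Algorithm

We recall the Dimension-By-Dimension-Algorithm from [2]. For an orthonormal system $e_1,\ldots,e_n$, let $\Pi_k$ be the projection onto $Span(e_1,\ldots,e_k)$, and let $X_k$ be the intersection of $X$ with this subspace. Stage $k$ starts at the optimum of $X_{k-1}$, which lies on an edge of $X_k$, and moves to a vertex of that edge. It then follows the shadow of $X_k$ on $Span(e_k,\Pi_kv)$ up to the optimum of $X_k$.

Consider the concave, piecewise linear function

$$\phi(\tau)=\max\{v^Tx\mid x\in X_k,\ e_k^Tx=\tau\}. \tag{38}$$

In a nondegenerate stage, every breakpoint of $\phi$ strictly between 0 and the maximizer of $\phi$ corresponds to a vertex that is visited and then left by a pivot step.

The choice of coordinates determines a *section* of $X$ as well as a projection. Theorem 1 does not cover sections, and we now show that a section can contain an exact copy of $Q$.

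Let (1) be any nondegenerate problem with $n\ge5$ and with an optimal vertex $x^*$. Number the restrictions so that the first $n$ are active at $x^*$. By (2), we have $v=\sum_{j\le n}y_ja_j$ with all $y_j>0$, and so $v^Tx^*>0$. Put $\ell=\lfloor(n-3)/2\rfloor$ and $k=\ell+2$. We define affine functions $\psi_1,\ldots,\psi_n$ on $\mathbb R^{\ell+1}$ as follows.

- The functions $\psi_1,\ldots,\psi_{2\ell+1}$ are the slacks of the inequalities (26).
- We put $\psi_j=1$ for $2\ell+1<j<n-1$, and $\psi_n=0$.
- The linear part of $\psi_{n-1}$ is chosen so that $\xi_0+\sum_jy_j\psi_j(\xi)$ is constant. Its constant term is chosen so large that $\psi_{n-1}\ge0$ on $Q$.

For $\rho>0$, define $x(\xi)$ by

$$a_j^Tx(\xi)=1-\rho\,\psi_j(\xi),\qquad j=1,\ldots,n. \tag{39}$$

This is an injective affine map into the hyperplane $a_n^Tx=1$. The linear hull $U$ of its image has dimension $k$ and meets that hyperplane exactly in the image. For small $\rho$, the set $F=x(Q)$ is so close to $x^*$ that the restrictions $j>n$ and the inequality $v^Tx>0$ hold on it. Hence $F$ is a face of $X\cap U$. Moreover, $v^Tx(\xi)-\rho\xi_0$ is constant.

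We apply Lemma 5 inside $U$, with $t=1$ and $\varepsilon=0$. It gives a plane $H\subset U$ that contains the projection of $v$. The shadow of $X\cap U$ on $H$ has vertices $q_0,\ldots,q_{2^\ell}$ that come from $F$. They lie in this order on a boundary arc along which $v^Tx$ strictly increases.

Choose the coordinate system so that $e_1,\ldots,e_k$ span $U$ and so that $e_k\in H$ is orthogonal to $q_0$. The origin is an interior point of the shadow, $q_0$ is a boundary point, and $v^Tq_0>0$. Therefore $q_0$ realizes $\phi(0)$. As $q_0$ does not minimize $v^Tx$, the objective increases in only one direction along the boundary from $q_0$. So our arc is an initial part of the graph of $\phi$ between 0 and the nearest maximizer. The points $q_1,\ldots,q_{2^\ell-1}$ give $2^\ell-1$ breakpoints strictly between these two values.

This particular coordinate system may be degenerate, so we perturb it. The set $X\cap\{x\mid v^Tx\ge-1\}$ is bounded, because the optimum is unique, and it has the origin in its interior. Its linear sections and their shadows thus depend continuously on the coordinate system. Under a small rotation, $\phi$ changes uniformly little on a compact interval that reaches from 0 to slightly beyond the last of our breakpoints. It keeps a breakpoint near each old one, and it still rises beyond the last of them.

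Finally, each nondegeneracy condition for a stage requires a polynomial in $e_1,\ldots,e_n$ not to vanish. By (2), none of these polynomials vanishes identically on a component of the orthogonal group. So almost every coordinate system makes all stages nondegenerate. Since $2^\ell-1\ge2^{n/2-3}$, we arrive at

**Theorem 3:**
*Let (1) be a nondegenerate problem with $n\ge5$ that has an optimal solution. Then there is a set of orthonormal coordinate systems of positive Haar measure in which all stages are nondegenerate and the Dimension-By-Dimension-Algorithm makes*

$$s_t\ge2^{n/2-3}$$

*pivot steps.*

No stage has more than $2^m$ vertices. For such problems with $m\le\alpha n$, the worst coordinate system therefore costs $2^{\Theta(n)}$ steps.
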